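# Damping optimization of a string: how many dampers, where, and how strong

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the total average energy of the first $s$ modes of a homogeneous string over the positions and viscosities of $r$ point dampers, and we find the order of the minimum for every $r$. As $s\to\infty$, the minimum is asymptotic to $s^{3/2}/\sqrt3$ for one damper and to $\frac32 s\,(\pi^{-1}\log s)^{1/3}$ for two. For $r\ge3$ it has order $s/r+\sqrt s$, uniformly in $r$. Thus three is the least number of dampers that keeps the cost per mode bounded. The optimal pair is not symmetric: one damper approaches an end with viscosity $\sim\pi^{-1}\log s$, and the other approaches the midpoint with viscosity $\sim(\pi^{-1}\log s)^{1/3}$. If $r/\sqrt s\to\infty$, the minimum is asymptotic to $\frac\pi4\sqrt s$, and the optimal viscosity is distributed along the string by the arcsine law.

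## 1 Introduction

Anyone who wants to calm a vibrating structure has to decide how many dampers to use, where to attach them, and how to tune them. We study these three questions for the string

$$u_{tt}+\mu\,u_t-u_{xx}=0,\qquad u(0,t)=u(1,t)=0,\qquad \mu=\sum_{l=1}^r v_l\,\delta_{p_l},\tag{1}$$

with distinct positions $p_l\in(0,1)$ and viscosities $v_l>0$.

The criterion is the **total average energy** of the first $s$ modes,

$$E_s(\mu)=\operatorname{trace}(ZX),\qquad A^*X+XA=-I .$$

Here $A$ is the phase-space operator and $Z$ is the projection onto those modes. Section 2 gives the precise definition. We write $E(r,s)$ for the infimum of $E_s(\mu)$ over all configurations with at most $r$ dampers.

For finite systems with one damper, Veselić [11] found a closed formula for the trace. Truhar and Veselić [10] used it for a chain of $n$ masses with $s$ fixed and $n\to\infty$. Their computations show many local minima and an optimal position that changes with $s$, and they leave the placement of several dampers open. Tambača and Truhar [9] treat several dampers on a string by a gradient method. Mlinarić, Gugercin and Tomljanović [6] study input-output criteria for one damper. If arbitrary damping matrices are admitted, modal critical damping is optimal [3], but this damping is not local.

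Other criteria lead to other problems. Ammari, Henrot and Tucsnak [1] optimize the decay rate produced by one damper. The influence of the arithmetic of its position on decay is studied in [2, 5]. Optimal actuator sets are the subject of [4, 8]. To our knowledge, the order of $E(r,s)$ in $s$ was not known for any $r$, and no description of optimal configurations had been proved for $r\ge2$.

Our first result is the list of growth laws

$$E(1,s)\sim\frac{s^{3/2}}{\sqrt3},\qquad E(2,s)\sim\frac32\,s\Big(\frac{\log s}{\pi}\Big)^{1/3},\qquad E(r,s)\asymp\frac sr+\sqrt s\quad(r\ge3).$$

The constants in the last relation are absolute. In particular, $E(r,s)/s$ is bounded if and only if $r\ge3$. Moreover, about $\sqrt s$ dampers are necessary and sufficient to come within a constant factor of what any number of dampers can do.

Our second result describes the optimal configurations. Call a sequence $\mu_s$ with at most $r$ dampers *asymptotically optimal* if $E_s(\mu_s)\sim E(r,s)$. Up to reflection of the string, every such sequence behaves as follows.

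| dampers | asymptotically optimal configurations |
|---|---|
| $r=1$ | $p\to\frac12$ and $v\sim\sqrt{s/3}$ |
| $r=2$ | $p_1\to0$, $p_2\to\frac12$, $v_1\sim\pi^{-1}\log s$, $v_2\sim(\pi^{-1}\log s)^{1/3}$ |
| $r/\sqrt s\to\infty$ | $\mu_s/\sqrt s\to 2\,dx/\sqrt{x(1-x)}$ |

The proofs do not use a closed formula for the trace. The cube root comes from three families of slowly decaying waves. They are paid for on three separate time scales, and the product of their costs does not depend on the viscosities.

Section 2 defines the criterion and collects the basic estimates. Section 3 treats one and two dampers and ends with Theorems 1 and 2. Section 4 treats three or more dampers and ends with Theorems 3 and 4. Section 5 illustrates the results.

We put $L=\log s$ and $V=\sum_l v_l$, and $|x|_{\mathbb Z}$ denotes the distance from $x$ to $\mathbb Z$. The letters $c,C$ denote positive constants, and $o(1)$ refers to $s\to\infty$.

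## 2 Optimization criterion

### 2.1 Average total energy in phase space

Let $y=(\sigma,w)=(u_x,u_t)\in L^2(0,1;\mathbb C^2)$, so that $\|y\|^2$ is twice the energy. Call $\phi=(\phi_1,\phi_2)$ *admissible* if $\phi_2\in H_0^1(0,1)$ and $\phi_1$ is of class $H^1$ between the dampers. Let $[\phi_1]_l$ be the jump at $p_l$. Put

$$D\phi=(\phi_2',\phi_1'),\qquad b(\phi)=\Big(\sqrt{v_l}\,\phi_2(p_l)+[\phi_1]_l/\sqrt{v_l}\Big)_{l=1}^r,$$

with derivatives taken between the dampers.

Equation (1) reads $\dot y=Ay$, where $A$ is the restriction of $D$ to admissible $y$ with $[\sigma]_l=v_lw(p_l)$. It is standard that $A$ has compact resolvent and generates a contraction semigroup (cf. [2]).

Let $z(t)=(\sqrt{v_l}\,w(p_l,t))_l$. Integration by parts gives $\operatorname{Re}\langle Ay,y\rangle=-|z|^2$ and

$$\|y(t)\|^2+2\int_0^t|z|^2=\|y(0)\|^2,\tag{2}$$

$$\frac d{dt}\langle y,\phi\rangle=-\langle y,D\phi\rangle-\langle z,b(\phi)\rangle\qquad(\phi\text{ admissible}).\tag{3}$$

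For a Lipschitz weight $\theta\ge0$, differentiation of $\int\theta|y|^2dx$ gives

$$2\int_0^\infty\!\!\int\theta|w|^2\,d\mu\,dt\le\int\theta\,|y(0)|^2dx+\|\theta'\|_\infty\int_0^\infty\|y\|^2dt.\tag{4}$$

By (2) and density, $z$ is defined in $L^2(0,\infty)$ for all initial data, and (2)–(4) remain valid.

The undamped modes $e_k=(\cos k\pi x,\ i\sin k\pi x)$, $k\in\mathbb Z$, form an orthonormal basis, and $De_k=ik\pi e_k$. The states of the string are the vectors orthogonal to $e_0$. Write $y_k=e^{tA}e_k$, with associated $w_k$ and $z_k$, and put $b_k=b(e_k)$. Then $|b_k|^2=\int\sin^2(k\pi x)\,d\mu\le V$.

Let $Z$ be the orthogonal projection onto the span of the $e_k$ with $1\le|k|\le s$. Interpreting $X$ as the form $\int_0^\infty e^{tA^*}e^{tA}dt$, we define

$$E_s(\mu)=\sum_{1\le|k|\le s}T_k=\int_0^\infty\Sigma(t)\,dt,\qquad T_k=\int_0^\infty\|y_k\|^2dt,\qquad\Sigma(t)=\|e^{tA}Z\|_{HS}^2 .$$

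Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. If $b_k=0$, the mode $e_k$ is not damped and $T_k=\infty$.

### 2.2 Average total energy in the frequency domain

A hat denotes the Laplace transform.

**Proposition 1.** *Let $b_k\ne0$ for $1\le k\le s$. Then $E_s(\mu)<\infty$. For $1\le|k|\le s$, the functions $\hat y_k$ and $\hat z_k$ are continuous up to the imaginary axis, and for every interval $I$*

$$|\hat z_k(i\omega)|^2\le\frac V{|\omega-k\pi|^2},\qquad\int_I\sum_{1\le|k|\le s}|\hat z_k(i\omega)|^2d\omega\le C(1+V+|I|).\tag{5}$$

*With $F(\omega)=\|(i\omega-A)^{-1}\|_{HS}^2$ and an absolute constant $C$,*

$$E_s(\mu)\le\frac1\pi\int_{\pi/2}^{\pi(s+1/2)}F(\omega)\,d\omega+C(1+V)^2\log(2s).\tag{6}$$

*Proof.* Let $\lambda=\epsilon+i\omega$ with $\epsilon>0$. By (3), for all $j,k\in\mathbb Z$,

$$(\lambda-ik\pi)\langle\hat y_j,e_k\rangle=\delta_{jk}-\langle\hat z_j,b_k\rangle.\tag{7}$$

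Put $g=\langle\hat y_k,e_k\rangle$ and $\zeta=\langle\hat z_k,b_k\rangle$. We have $\epsilon\|\hat y_k\|^2+|\hat z_k|^2=\operatorname{Re}g$, so (7) gives

$$|\hat z_k|^2\le\operatorname{Re}g-\epsilon|g|^2=\operatorname{Re}(g\bar\zeta)=\operatorname{Re}\frac{\bar\zeta-|\zeta|^2}{\lambda-ik\pi}\le\frac{|\hat z_k|\,|b_k|}{|\lambda-ik\pi|}.$$

This is the first bound in (5), on the line $\operatorname{Re}\lambda=\epsilon$. Also, $\int|\hat z_k|^2d\omega\le\pi$ by (2). Use this last bound when $k\pi$ is within distance $1+|I|$ of $I$, and the first bound otherwise. We obtain the second bound in (5) on the same line, even with the sum taken over all $k\in\mathbb Z$.

Integration by parts shows that $A$ is symmetric for the bilinear form $\int(y_1\phi_1-y_2\phi_2)dx$. This is the $J$-symmetry used in [10]. It gives $\langle\hat y_k,e_j\rangle=\langle\hat y_j,e_k\rangle$, and hence by (7)

$$\|\hat y_k\|^2\le\frac{2}{|\lambda-ik\pi|^2}\Big(1+V\sum_{j\in\mathbb Z}|\hat z_j|^2\Big).$$

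Let $\mathcal B=\{\pi/2\le|\omega|\le\pi(s+\frac12)\}$. On the $n$-th unit interval outside $\mathcal B$ we have $\sum_{1\le|k|\le s}|\omega-k\pi|^{-2}\le C\min(1/n,s/n^2)$. So the integral of $\sum_{1\le|k|\le s}\|\hat y_k\|^2$ over $\mathbb R\setminus\mathcal B$ is at most $C(1+V)^2\log(2s)$, uniformly in $\epsilon$.

An eigenvector of $A$ with imaginary eigenvalue has $z=0$, so it is a multiple of some $e_j$ with $b_j=0$. By (3), the orthogonal complement of these modes is invariant. On this complement the resolvent is therefore analytic near the imaginary axis. Now apply Plancherel's theorem, let $\epsilon\to0$, and use that $F$ is even. ∎

If $T_k<\infty$, then $y_k(t)\to0$. With $u=\int_0^x\sigma$ we have

$$\frac d{dt}\Big(\operatorname{Re}\int w\bar u\,dx+\frac12\int|u|^2d\mu\Big)=\|w\|^2-\|\sigma\|^2 .$$

Integrating in time gives the first of the two identities

$$T_k=2\int_0^\infty\|w_k\|^2dt+\frac{|b_k|^2}{2\pi^2k^2},\qquad\sum_{k\ne0}\frac{\sin^2k\pi x}{2\pi^2k^2}=\frac{x(1-x)}2.\tag{8}$$

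The second is an elementary Fourier series.

## 3 The string with one or two dampers

### 3.1 Waves trapped in a subinterval

Let $J=(x_0,x_0+\ell)$ have its endpoints in $\{0,p_1,\dots,p_r,1\}$. The interval may contain dampers. For $j\ne0$ put

$$\phi_j=\ell^{-1/2}\,e_j\Big(\frac{x-x_0}\ell\Big)\mathbf 1_J,\qquad G_j(t)=|\langle e^{tA}Z\phi_j,\phi_j\rangle|.$$

The $\phi_j$ are admissible and orthonormal. Therefore

$$\Sigma(t)\ge\sum_jG_j(t)^2,\tag{9}$$

and the sum may include the families of several disjoint intervals. Define the lifetime of $\phi_j$ by

$$\tau_j=\frac1{2|b(\phi_j)|^2}=\frac\ell2\Big(\sum_{p_l\in\partial J}\frac1{v_l}+\sum_{p_l\in J}v_l\sin^2\frac{j\pi(p_l-x_0)}\ell\Big)^{-1}\in(0,\infty].$$

**Proposition 2.** *Let $\ell\ge1/L$, $1\le|j|\le\ell(s-\sqrt s)$ and $M=L^{1/10}$. For every finite $\tau\in(0,\tau_j]$,*

$$\int_{\tau/M}^{M\tau}G_j(t)^2dt\ge(1-o(1))\,\tau,$$

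*uniformly in $\mu$, $J$, $j$ and $\tau$.*

*Proof.* We have $\langle\phi_j,e_0\rangle=0$ and $|\langle\phi_j,e_k\rangle|\le\ell^{-1/2}|k-j/\ell|^{-1}$. Hence $G_j(0)=\|Z\phi_j\|^2\ge1-CL/\sqrt s$.

Since $D\phi_j=(ij\pi/\ell)\phi_j$, (3) gives $|G_j'|\le|b(\phi_j)||z|$. By (2), $\int_0^\infty(G_j')^2\le1/(4\tau)$.

Let $I=\int_0^{M\tau}G_j^2$. If $I\le\tau$, then $G_j^2\le1/M$ somewhere in $[0,M\tau]$, and so

$$G_j(0)^2-\frac1M\le2\int_0^{M\tau}G_j|G_j'|\le\sqrt{I/\tau}.$$

Thus $I\ge(1-o(1))\tau$ in every case. Since $G_j\le1$, the interval $[0,\tau/M]$ contributes at most $\tau/M$. ∎

To sum lifetimes we use the classical positivity argument with Fejér's kernel (see, e.g., [7]). Let $f\ge0$ be continuous on $(\mathbb R/\mathbb Z)^d$ with nonnegative Fourier coefficients. Expanding $f$ shows that $\sum_{|j|\le N}(1-\frac{|j|}{N+1})f(j\xi)\ge(N+1)\int f$. Hence, for every $\xi$,

$$\sum_{1\le|j|\le N}f(j\xi)\ge N\int f-f(0).\tag{10}$$

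The class of such functions is closed under products. It contains the triangles $\Lambda_\rho(x)=(1-|x|_{\mathbb Z}/\rho)_+$ for $\rho\le\frac12$. It also contains $(\epsilon+\sum_lv_l\sin^2\pi x_l)^{-1}$ for $\epsilon>0$, since this is a geometric series in $\sum_lv_l\cos2\pi x_l$.

### 3.2 Lower bound for one damper

Consider a sequence $\mu=v\delta_p$ with $E_s(\mu)=O(s^{3/2})$.

For the intervals $(0,p)$ and $(p,1)$ we have $\tau_j=\ell v/2$. Apply Proposition 2 and (9), omitting an interval if it is shorter than $1/L$. These waves contribute at least $(1-o(1))sv(p^2+(1-p)^2)$ to $\int\Sigma$. Thus $v=O(\sqrt s)$, and the whole contribution is collected at times $t\le s$.

Next take $J=(0,1)$ and $N=\lfloor s-\sqrt s\rfloor$. For each $j\le N$, some $j+1$ of the points $0,p,\dots,Np$ modulo $1$ lie in an arc of length at most $j/N$. Subtracting the smallest index among them, we see that the $j$-th smallest of the numbers $|kp|_{\mathbb Z}$, $1\le k\le N$, is at most $j/N$.

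For the corresponding $k$ we have $\tau_{\pm k}\ge N^2/(2\pi^2vj^2)$. Use Proposition 2 with this value of $\tau$, for $j\le L$. All the time windows lie in $t>s$, and they contribute at least $(1-o(1))s^2/(6v)$. Altogether,

$$E_s(\mu)\ge(1-o(1))\Big(\frac{sv}2\big(1+(2p-1)^2\big)+\frac{s^2}{6v}\Big).\tag{11}$$

### 3.3 Lower bound for two dampers

Consider a sequence of configurations with two dampers and $E_s(\mu)=O(sL^{1/3})$. After relabelling and reflection, $v_1\ge v_2$ and $p_1\le\frac12$.

*Step 1: upper bounds for the viscosities.* The longest of the three segments has $\tau_j\ge v_2/12$. Hence $E_s(\mu)\ge csv_2$ and $v_2=O(L^{1/3})$.

Now take $J=(p_1,1)$. Put $\xi=(p_2-p_1)/(1-p_1)$ if $p_2\in J$, and $\xi=0$ otherwise. Then $\tau_j\ge\frac14f(j\xi)$, where

$$f(x)=\frac1{\epsilon+v_2\sin^2\pi x},\qquad\epsilon=\max(1/v_1,L^{-2}).$$

We have $\int f=(\epsilon(\epsilon+v_2))^{-1/2}$ and $f(0)\le L^2$. Proposition 2 and (10) give $\epsilon(\epsilon+v_2)\ge cL^{-2/3}$. Therefore $\epsilon\ge c/L$, that is, $v_1=O(L)$.

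*Step 2: long times.* Take $J=(0,1)$ and $\bar v_l=\max(v_l,1)$. Put

$$Q(x)=\frac1s+\bar v_1\sin^2\pi x_1+\bar v_2\sin^2\pi x_2,\qquad f(x)=\frac{\Lambda_{L^{-2}}(x_1)\,\Lambda_{L^{-2}}(x_2)}{Q(x)}.$$

Integration over the ellipse $\pi^2(\bar v_1x_1^2+\bar v_2x_2^2)\le L^{-6}$ gives

$$\int f\ge(1-o(1))\frac{\log(1+sL^{-6})}{\pi\sqrt{\bar v_1\bar v_2}}=(1-o(1))\frac L{\pi\sqrt{\bar v_1\bar v_2}}.$$

This tends to infinity by Step 1, so $f(0)=s$ is negligible in (10).

For each $k$ with $f(kp_1,kp_2)\ne0$, use Proposition 2 with $\tau=1/(2Q(kp_1,kp_2))$. This number is at least $cL^3$ and at most $\tau_k$. By (9) and (10),

$$\int_{L^2}^\infty\Sigma\,dt\ge(1-o(1))\frac{sL}{2\pi\sqrt{\bar v_1\bar v_2}}.\tag{12}$$

It follows that $\bar v_1\bar v_2\ge cL^{4/3}$. Together with Step 1, this gives $v_1\asymp L$ and $v_2\asymp L^{1/3}$. In particular $\bar v_l=v_l$ for large $s$.

*Step 3: the stronger damper approaches the end.* If $p_2<p_1$, the interval $(p_1,1)$ has $\tau_j\ge v_1/4$. Then $E_s(\mu)\ge csL$, which is impossible. Hence $p_1<p_2$.

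If $p_1\ge1/L$, the interval $(0,p_1)$ gives $E_s(\mu)\ge csp_1^2v_1$. Consequently $p_1=O(L^{-1/3})$.

*Step 4: intermediate times.* Take $J=(p_1,1)$ and $\xi$ as in Step 1, but now use

$$f(x)=\frac{\Lambda_{L^{-1/2}}(x)}{1/v_1+v_2\sin^2\pi x}.$$

The peak of $f$ has width $(v_1v_2)^{-1/2}\asymp L^{-2/3}$, so $\int f\sim\sqrt{v_1/v_2}$. Whenever $f(j\xi)\ne0$ we have $cL^{2/3}\le\tau_j\le CL$. Proposition 2 with $\tau=\tau_j$, together with (10), gives

$$\int_{\sqrt L}^{L^2}\Sigma\,dt\ge(1-o(1))\frac s2\sqrt{\frac{v_1}{v_2}}.$$

*Step 5: short times.* The disjoint intervals $(p_1,p_2)$ and $(p_2,1)$ have $\tau_j\sim\ell v_2/2=O(L^{1/3})$. As in Section 3.2,

$$\int_0^{\sqrt L}\Sigma\,dt\ge(1-o(1))\,sv_2\big(p_2^2+(1-p_2)^2\big).$$

The three time ranges are disjoint. Adding the three estimates, we get

$$E_s(\mu)\ge(1-o(1))\frac s2\Big(\big(1+(2p_2-1)^2\big)v_2+\sqrt{\frac{v_1}{v_2}}+\frac L{\pi\sqrt{v_1v_2}}\Big).\tag{13}$$

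### 3.4 Configurations that attain the lower bounds

Fix $\eta\in(0,\frac14)$ and put $\delta=(1-\eta)/s$. For two dampers take

$$p_1=s^{-1/2},\qquad p_2=\frac{1+p_1+\delta}2,\qquad v_1=\frac L\pi,\qquad v_2=v=\Big(\frac L\pi\Big)^{1/3}.\tag{14}$$

For one damper set $p_1=0$, keep only the damper at $p_2$, and give it viscosity $v=\sqrt{s/3}$. We treat both cases together.

**The resolvent.** Let $\psi_-$ and $\psi_+$ be nonzero solutions of $D\psi=i\omega\psi$ that satisfy the interface conditions at the dampers. Require the second component of $\psi_-$ to vanish at $0$, and that of $\psi_+$ to vanish at $1$. Their determinant $W$ is constant in $x$, and $|\psi_\pm|$ are constant between dampers.

By variation of constants, the kernel of $(i\omega-A)^{-1}$ at $(x,x')$ is a matrix of rank one with norm $|\psi_-(\min(x,x'))|\,|\psi_+(\max(x,x'))|/|W|$. Thus

$$F(\omega)=\frac2{|W|^2}\iint_{x<x'}|\psi_-(x)|^2|\psi_+(x')|^2dx\,dx'.\tag{15}$$

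Immediately to the right of $p_1$, the vector $\psi_-$ is a multiple of $(1,\varrho)$. For one damper $\varrho=0$. For two dampers,

$$\varrho=\frac{i\sin\omega p_1}{\cos\omega p_1+iv_1\sin\omega p_1},\qquad|\varrho|\le\frac1{v_1},\qquad\Big|\frac{d\varrho}{d\omega}\Big|\le p_1.$$

Put $H=\operatorname{Re}\varrho$. For two dampers,

$$H=v_1|\varrho|^2,\qquad\frac1H=v_1+\frac{\cot^2\omega p_1}{v_1}.\tag{16}$$

Write $\varrho=\tanh(\gamma+i\varphi)$, using the principal branch, and put $h=\tanh\gamma$. For large $s$ we have $|\varphi|\le2|\varrho|$ and $|d\varphi/d\omega|\le2p_1$. The identity $h/(1+h^2)=H/(1+|\varrho|^2)$ shows that $h=(1+o(1))H$. In particular $vh\to0$.

Introduce the phases

$$\alpha=\omega(p_2-p_1)+\varphi,\qquad\beta=\omega(1-p_2),\qquad\vartheta=\alpha+\beta,\qquad d=\alpha-\beta=\delta\omega+\varphi.$$

We may normalize $\psi_\pm$ so that, immediately to the left of $p_2$,

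$$\psi_-=(\cos\alpha+ih\sin\alpha,\ h\cos\alpha+i\sin\alpha),\qquad\psi_+=(\cos\beta+iv\sin\beta,\ -i\sin\beta).$$

Their squared norms are then as follows.

| interval | squared norm of $\psi_-$ | squared norm of $\psi_+$ |
|---|---|---|
| $(p_1,p_2)$ | $1+h^2$ | $1+v^2\sin^2\beta$ |
| $(p_2,1)$ | $1+v^2\sin^2\alpha+o(1)$ | $1$ |

For two dampers, the region $x<p_1$ adds $O(p_1v_1^2v^2)=o(1)$ to the integral in (15). The determinant satisfies

$$\begin{aligned}|W|^2&=(\sin\vartheta+vh\cos\alpha\sin\beta)^2+(v\sin\alpha\sin\beta-h\cos\vartheta)^2\\&\ge(1-h^2)\sin^2\vartheta+v^2\sin^2\alpha\sin^2\beta+2vh\sin^2\beta+h^2.\end{aligned}$$

Put $\nu=v/2$ and

$$Y(\vartheta,d,H)=\Big(\sin\vartheta,\ \ \nu(\cos d-\cos\vartheta),\ \ \sqrt{2vH}\sin\frac{\vartheta-d}2,\ \ H\Big).$$

We have shown that $|W|\ge(1-o(1))|Y|$. Since $\sin^2\alpha+\sin^2\beta=1-\cos\vartheta\cos d$, (15) gives, uniformly in $\omega$,

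$$F\le(1+o(1))\,\Phi(\vartheta,d,H),\qquad\Phi=\frac{1+\nu^2(1-\cos\vartheta\cos d)}{|Y|^2}.\tag{17}$$

**Freezing the slow variables.** The derivative of $\vartheta$ with respect to $\omega$ is $1+o(1)$, and $\vartheta(0)=0$. Define $\omega_m$ by $\vartheta(\omega_m)=2\pi m$, and let $d_m,H_m$ be the values of $d,H$ at $\omega_m$.

The range of integration in (6) is covered by the periods $|\vartheta-2\pi m|\le\pi$ with $0\le m\le m_*$, where $m_*\sim s/2$. On these periods $|d|\le\pi(1-\eta/2)$. The first two components of $Y$ therefore give

$$|Y|\ge c_\eta|\vartheta-2\pi m|.\tag{18}$$

If $Y=0$, then $\vartheta=2\pi m$ and $H=d=0$. This forces $\varphi=0$ and then $\omega=0$. So $W\ne0$ at $\omega=\pi,\dots,s\pi$. None of these modes is undamped, and Proposition 1 applies. By (18), the period $m=0$ contributes $O_\eta(v^2)$ to (6).

On the $m$-th period, replace $d,H$ by $d_m,H_m$. The Lipschitz constants in $\omega$ of $vd$ and $\sqrt{vH}$ tend to zero. Hence $Y$ changes by $o(1)|\vartheta-2\pi m|$, which is $o(|Y|)$ by (18). The numerator of $\Phi$ is the squared length of $(1,\nu\sin\frac{\vartheta+d}2,\nu\sin\frac{\vartheta-d}2)$, and this vector changes by $o(1)$. Therefore

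$$E_s(\mu)\le(2+o(1))\sum_{m=1}^{m_*}\frac1{2\pi}\int_{-\pi}^\pi\Phi(\vartheta,d_m,H_m)\,d\vartheta+O_\eta(V^2L).\tag{19}$$

The last term is negligible in both cases.

Let $Y_0=Y(\vartheta,d,0)$, so that $|Y|\ge|Y_0|$. For $0<|d|<\pi$,

$$\frac1{2\pi}\int_{-\pi}^\pi\frac{\nu^2(1-\cos\vartheta\cos d)}{|Y_0|^2}\,d\vartheta=\nu,\qquad\frac1{2\pi}\int_{-\pi}^\pi\frac{d\vartheta}{|Y_0|^2}=\frac1{\nu\sin^2d}.\tag{20}$$

To see this, substitute $\xi=(\cos d-\cos\vartheta)/\sin\vartheta$, which maps $(0,\pi)$ increasingly onto $\mathbb R$. Then $|Y_0|^2=(1+\nu^2\xi^2)\sin^2\vartheta$, and

$$\frac{d\xi}{d\vartheta}=\frac{1-\cos\vartheta\cos d}{\sin^2\vartheta},\qquad-\cot\vartheta=\frac{\xi-\cos d\,\sqrt{\xi^2+\sin^2d}}{\sin^2d}.$$

In the second integral, the derivative of the square root is odd in $\xi$ and drops out. For $d=0$, the first expression in (20) is at most $\nu$ by Fatou's lemma.

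**One damper.** Here $H=0$ and $d_m=2\pi m\delta$. Since $\sin^{-2}d_m=d_m^{-2}+O_\eta(1)$, (19) and (20) give

$$E_s(\mu)\le(1+o(1))\Big(\frac{sv}2+\frac1{6v\delta^2}\Big)\le(1+C\eta+o(1))\frac{s^{3/2}}{\sqrt3}.\tag{21}$$

**Two dampers.** The first formula in (20) accounts for at most $(1+o(1))sv/2$ in (19). It remains to estimate $2\sum_mI_m$, where

$$I_m=\frac1{2\pi}\int_{-\pi}^\pi|Y(\vartheta,d_m,H_m)|^{-2}d\vartheta .$$

We have $d_m=\delta\omega_m+O(1/v_1)$. So if $\delta\omega_m>\eta/v$, then (20) gives $I_m\le C_\eta/(v\delta^2m^2)$. These terms add up to $O_\eta(s)$.

There are $O(s/v)$ other indices $m$. For them, the last three components of $Y$ at $\vartheta=0$ form a vector of length

$$B_m=H_m+v\sin^2(d_m/2).$$

For $|\vartheta|\le\eta/v$ and large $s$, this vector moves by at most $\eta|\vartheta|$, so $|Y|\ge(1-2\eta)(\vartheta^2+B_m^2)^{1/2}$. Using (18) for the other values of $\vartheta$, we get

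$$2I_m\le\frac{1+C\eta}{B_m}+O_\eta(v).$$

The error terms again add up to $O_\eta(s)$.

By (16), $v\varphi^2\le4(v/v_1)H$. Hence $B_m\ge(1-o(1))(H_m+\lambda_m)$, where $\lambda_m=v\delta^2\omega_m^2/4$. The function $x\mapsto x/(1+\lambda_mx)$ is subadditive, so (16) also gives

$$\frac1{H_m+\lambda_m}\le\frac1{1/v_1+\lambda_m}+\frac1{v_1\tan^2(\omega_mp_1)+\lambda_m}.\tag{22}$$

Since $\omega_m=(1+o(1))2\pi m$, comparison with an integral bounds the sum of the first terms by $(1+o(1))(2\delta)^{-1}\sqrt{v_1/v}$.

Group the second terms according to the integer $j$ nearest to $\omega_mp_1/\pi$. Then $0\le j\le C\sqrt s$. The group $j=0$ contributes $O(1/(v_1p_1^2))=O(s)$. In a group with $j\ge1$, the points $\omega_mp_1-j\pi$ have spacing $(1+o(1))2\pi p_1$, and

$$\lambda_m\ge\lambda^{(j)}:=\frac{v\delta^2\pi^2(j-\frac12)^2}{4p_1^2}.$$

Using $|\tan x|\ge|x|$ on $(-\frac\pi2,\frac\pi2)$, we bound the sum over this group by

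$$\frac2{\lambda^{(j)}}+\frac{1+o(1)}{2\pi p_1}\int_{\mathbb R}\frac{dx}{v_1x^2+\lambda^{(j)}}=O\Big(\frac s{j^2}\Big)+\frac{1+o(1)}{\pi\delta\sqrt{v_1v}\,(j-\frac12)}.$$

Finally, $\sum_{1\le j\le C\sqrt s}(j-\frac12)^{-1}=L/2+O(1)$. Collecting all terms, we find for the configuration (14) that

$$E_s(\mu)\le(1+C\eta+o(1))\frac s2\Big(v+\sqrt{\frac{v_1}v}+\frac L{\pi\sqrt{v_1v}}\Big)=(1+C\eta+o(1))\frac{3s}2\Big(\frac L\pi\Big)^{1/3}.\tag{23}$$

### 3.5 Optimal trace, positions and viscosities

The upper and lower bounds match, and we can draw the conclusions.

**Theorem 1.** *As $s\to\infty$, $E(1,s)\sim s^{3/2}/\sqrt3$. Every asymptotically optimal sequence satisfies $p\to\frac12$ and $v\sim\sqrt{s/3}$.*

*Proof.* Letting $\eta\to0$ in (21) gives the upper bound. Hence (11) applies to every asymptotically optimal sequence. By the inequality between the arithmetic and geometric means, the bracket in (11) is at least $s^{3/2}\sqrt{(1+(2p-1)^2)/3}$. This gives the lower bound. Asymptotic equality requires $p\to\frac12$ and $sv/2\sim s^2/(6v)$. ∎

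**Theorem 2.** *As $s\to\infty$,*

$$E(2,s)\sim\frac32\,s\Big(\frac{\log s}\pi\Big)^{1/3}.$$

*After relabelling and reflection, every asymptotically optimal sequence satisfies*

$$p_1=O\big((\log s)^{-1/3}\big),\qquad p_2\to\frac12,\qquad v_1\sim\frac{\log s}\pi,\qquad v_2\sim\Big(\frac{\log s}\pi\Big)^{1/3}.$$

*Proof.* Letting $\eta\to0$ in (23) gives the upper bound. By Theorem 1, an asymptotically optimal sequence has exactly two dampers for large $s$. So Section 3.3 applies, and Step 3 gives the bound on $p_1$.

The product of the three terms in the bracket in (13) is $(1+(2p_2-1)^2)L/\pi$. Their sum is therefore at least $3(L/\pi)^{1/3}$. Asymptotic equality requires that $p_2\to\frac12$ and that each term be asymptotic to $(L/\pi)^{1/3}$. This determines $v_2$ and then $v_1$. ∎

## 4 The string with three or more dampers

### 4.1 Lower bounds

Suppose that $x$ is at distance greater than $t$ from every damper. The two backward characteristics from $(x,t)$, reflected at the ends, then meet no damper. So $y_k(x,t)=e^{ik\pi t}e_k(x)$, which has length $1$. It follows that $\|y_k(t)\|^2\ge1-2rt$, and hence

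$$E(r,s)\ge\frac s{2r}.\tag{24}$$

The next estimate does not involve the number of dampers.

**Proposition 3.** *Let $\theta\ge0$ be Lipschitz and put $\epsilon=\|\theta'\|_\infty$. With an absolute constant $C$,*

$$(1+C\epsilon)\,T_k\ge(2-C\epsilon)\int\theta\,dx-2\int\theta^2\sin^2(k\pi x)\,d\mu.$$

*Proof.* We may assume that $T_k<\infty$ and, by adding a small constant, that $\theta>0$. Let $\phi(x,t)=e^{ik\pi t-t/(2\theta(x))}e_k(x)$. Then $\int_0^\infty\|\phi\|^2dt=\int\theta\,dx$, and

$$(\partial_t-D)(\theta\phi)=-\frac12\phi-\theta'\Big(1+\frac t{2\theta}\Big)(\phi_2,\phi_1).$$

The squared space-time $L^2$ norm of the last term is at most $\frac52\epsilon^2\int\theta\,dx$. Use (3) with the time-dependent test function $\theta\phi$ and integrate. This gives

$$\frac12\operatorname{Re}\int_0^\infty\langle y_k,\phi\rangle dt\ge\int\theta\,dx-\int_0^\infty\!\!\int\theta|w_k||\phi_2|\,d\mu\,dt-C\epsilon\Big(T_k+\int\theta\,dx\Big).$$

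By (4) and $|w_k||\phi_2|\le\frac12(|w_k|^2+|\phi_2|^2)$, the double integral is at most

$$\frac14\Big(\int\theta\,dx+\epsilon T_k\Big)+\frac12\int\theta^2\sin^2(k\pi x)\,d\mu.$$

Insert these bounds into $T_k\ge2\operatorname{Re}\int\langle y_k,\phi\rangle dt-\int\|\phi\|^2dt$. ∎

Constant weights give $T_1\ge1/(2|b_1|^2)$. Together with (8), this shows that

$$E_s(\mu)\ge T_1\ge\frac1{2\pi}.\tag{25}$$

Now consider any sequence $\mu_s$ with $E_s(\mu_s)=O(\sqrt s)$. By (8) with $k=1$, the measures $\mu_s/\sqrt s$ are bounded on compact subsets of $(0,1)$. Pass to a subsequence on which they converge to a measure $\bar\mu$ *vaguely*, that is, against continuous functions with compact support in $(0,1)$.

Fix $K$ and a Lipschitz function $\theta\ge0$ with compact support in $(0,1)$. For $|k|\le K$ use (8). For $K<|k|\le s$ use Proposition 3 with the weight $\theta/\sqrt s$. On the support of $\theta$ we have $\sum_{K<|k|\le s}\sin^2k\pi x=s+O(1)$. Letting $s\to\infty$ and then $K\to\infty$, we obtain along the subsequence

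$$\liminf\frac{E_s(\mu_s)}{\sqrt s}\ge\frac12\int x(1-x)\,d\bar\mu+4\int\theta\,dx-2\int\theta^2d\bar\mu.$$

In particular the first integral on the right is finite.

Put $\theta_*=\frac12\sqrt{x(1-x)}$. By monotone convergence we may take $\theta=\theta_*+t\chi$, where $\chi\in C_c^1(0,1)$ is real and $|t|$ is small. Since $4\int\theta_*dx=\pi/4$, this gives

$$\liminf\frac{E_s(\mu_s)}{\sqrt s}\ge\frac\pi4+4t\Big(\int\chi\,dx-\int\chi\theta_*\,d\bar\mu\Big)-2t^2\int\chi^2d\bar\mu.\tag{26}$$

### 4.2 A repeated random pattern of dampers

Let $q\ge3$, $\xi_0=0$ and $\xi_{q+1}=1$. Let $\xi_1,\dots,\xi_q$ be independent and uniform in $(0,1)$. For $m\in\mathbb Z$, let $\kappa_m$ be the least number $\ge1$ such that

$$\int_0^1|f|^2\le\frac{\kappa_m}{q+2}\sum_{j=0}^{q+1}|f(\xi_j)|^2$$

whenever $f''+\omega^2f=0$ with $|\omega-m\pi|\le\pi/2$.

**Proposition 4.** *For each $q\ge3$ we have $\sup_m\mathbb E\kappa_m<\infty$. Moreover, $\varepsilon_q:=\limsup_{|m|\to\infty}\mathbb E\kappa_m-1$ tends to $0$ as $q\to\infty$.*

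*Proof.* The two endpoint values alone give $\kappa_0\le Cq$. Let $m\ne0$ and put $S(\omega)=(q+2)^{-1}\sum_je^{2i\omega\xi_j}$. Writing $f$ as a combination of $e^{\pm i\omega\xi}$, we see that

$$\kappa_m\le\sup_{|\omega-m\pi|\le\pi/2}\frac{1+1/|\omega|}{1-|S(\omega)|}.$$

For these $\omega$,

$$1-|S|\ge\frac{1-|S|^2}2=\frac1{(q+2)^2}\sum_{i,j}\sin^2\omega(\xi_i-\xi_j),\qquad|\sin m\pi\xi_j|\le|\sin\omega\xi_j|+\frac\pi2|\sin\omega|.$$

Keeping only the terms with $i=0$, we get

$$\kappa_m\le\frac{Cq^2}{\max_{1\le j\le3}\sin^2(m\pi\xi_j)}.$$

The numbers $m\xi_1,m\xi_2,m\xi_3$ are independent and uniform modulo $1$, and $|x|^{-5/2}$ is locally integrable in $\mathbb R^3$. Hence $\|\kappa_m\|_{L^{5/4}}\le Cq^2$. This proves the first claim, and it is the place where three dampers are needed.

The function $S$ is $2$-Lipschitz, and $|\mathbb ES(\omega)|\le2/q+1/|\omega|$. Fix $\eta\in(0,1)$ and let $q,|m|\ge C/\eta$. Hoeffding's inequality on a net of $O(1/\eta)$ points shows that $\sup|S|>\eta$ has probability at most $C\eta^{-1}e^{-c\eta^2q}$. By Hölder's inequality,

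$$\mathbb E\kappa_m\le\frac{1+\eta}{1-\eta}+Cq^2\big(\eta^{-1}e^{-c\eta^2q}\big)^{1/5}.$$

Let $q\to\infty$ and then $\eta\to0$. ∎

Divide the string into $n$ equal cells. Let $a>0$ be Lipschitz on $[0,1]$, with $\alpha:=\max a/n\le1$. Repeat the same pattern in every cell:

$$\mu=\frac1{n(q+2)}\sum_{i=0}^{n-1}\sum_{j=0}^{q+1}a(x_{ij})\,\delta_{x_{ij}},\qquad x_{ij}=\frac{i+\xi_j}n.$$

We delete the atoms at $0$ and $1$, where $w$ vanishes. Then $\mu$ has at most $n(q+1)-1$ dampers, and $V\le n$. Almost surely $\xi_1$ is irrational, so Proposition 1 applies. Put $\|w\|_*^2=\int|w|^2a^{-1}d\mu$.

**Estimate in one cell.** The components $(\sigma,w)$ of $\hat y_k(i\omega)$ satisfy, in the sense of distributions,

$$(\sigma\pm w)'=\pm i\omega(\sigma\pm w)\mp e^{\pm ik\pi x}+\mu w.$$

Integrate from the left end of the $i$-th cell. On that cell we get $w=w^0+w^1$, where $(w^0)''+\omega^2w^0=0$ and

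$$|w^1|\le\rho_k(\omega)+\alpha\Big(\frac1{q+2}\sum_j|w(x_{ij})|^2\Big)^{1/2},\qquad\rho_k(\omega)=\min\Big(\frac1n,\frac2{|\omega-k\pi|}\Big).$$

Let $\omega\in\mathcal I_m=\{|\omega/n-m\pi|\le\pi/2\}$. Apply the definition of $\kappa_m$ to $w^0$ on each cell and use Minkowski's inequality. The result is

$$\|\hat w_k\|\le\sqrt{\kappa_m}\,\big((1+2\alpha)\|\hat w_k\|_*+2\rho_k\big).\tag{27}$$

**Summation over frequencies.** Put $N=\lceil4s/n\rceil$, $c_0=1$ and $c_m=\min(1,N^2/m^2)$, so that $\sum_mc_m\le CN$. With sums over $1\le|k|\le s$, we claim that

$$\int_{\mathcal I_m}\sum_k\|\hat w_k\|_*^2\,d\omega\le\frac{Cn\,c_m}{\min a},\qquad\int_{\mathcal I_m}\sum_k\rho_k^2\,d\omega\le Cc_m.\tag{28}$$

Indeed, $\|\hat w_k\|_*^2\le|\hat z_k|^2/\min a$. For $|m|\le N$, use the second bound in (5) and $\sum_k\rho_k^2\le C/n$. For $|m|>N$ we have $|\omega-k\pi|\ge\pi n|m|/4$ on $\mathcal I_m$, and we use the first bound in (5) and the definition of $\rho_k$.

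Let $U=\sum_mc_m(\kappa_m-1)$. Fix a pattern with $\xi_1$ irrational and $U\le\mathbb EU$. For $0<\eta\le1$ put $\Gamma=(1+\eta)(1+2\alpha)^2$. By (27),

$$\|\hat w_k\|^2\le\Gamma\|\hat w_k\|_*^2+\Gamma(\kappa_m-1)\|\hat w_k\|_*^2+8\eta^{-1}\kappa_m\rho_k^2.$$

Sum over $k$ and integrate in $\omega$. For the first term use Plancherel's theorem and (4) with $\theta=1/a$. For the other two use (28). Then (8) gives, with an absolute constant $C$,

$$E_s(\mu)\le\Gamma\Big(2s\int\frac{dx}a+\|(1/a)'\|_\infty E_s(\mu)+\frac{CnU}{\min a}\Big)+\frac{C(N+U)}\eta+\frac12\int x(1-x)\,d\mu.\tag{29}$$

### 4.3 Optimal trace and optimal distribution of viscosity

Two choices of the parameters in (29) give the remaining results.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $r\ge3$ and $s\ge1$,*

$$c\Big(\frac sr+\sqrt s\Big)\le E(r,s)\le C\Big(\frac sr+\sqrt s\Big).$$

*Proof.* Inequality (26) with $t=0$ gives $\liminf_{s\to\infty}\inf_rE(r,s)/\sqrt s\ge\pi/4$. Together with (24) and (25), this proves the lower bound.

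For the upper bound take

$$q=3,\qquad n=\min\big(\lfloor(r+1)/4\rfloor,\lceil\sqrt s\,\rceil\big),\qquad a\equiv n,\qquad\eta=1.$$

The configuration has at most $4n-1\le r$ dampers. Proposition 4 gives $U\le CN$, so (29) yields $E_s(\mu)\le C(s/n+n)\le C(s/r+\sqrt s)$. ∎

**Theorem 4.** *Let $r=r(s)$ satisfy $r/\sqrt s\to\infty$. Then $E(r,s)\sim\frac\pi4\sqrt s$, and every asymptotically optimal sequence satisfies*

$$\frac{\mu_s}{\sqrt s}\longrightarrow\frac{2\,dx}{\sqrt{x(1-x)}}\qquad\text{vaguely in }(0,1).$$

*Proof.* Fix $q$, $\eta$, a positive Lipschitz function $a_0$ on $[0,1]$, and $R\ge\max a_0$. Take $a=\sqrt s\,a_0$ and $n=\lceil R\sqrt s\,\rceil$. The configuration has $O(\sqrt s)$ dampers, so it is allowed for large $s$.

Here $N\sim4\sqrt s/R\to\infty$, and Proposition 4 gives $U\le(C\varepsilon_q+o(1))N$. Also $\|(1/a)'\|_\infty\to0$, so the term containing $E_s(\mu)$ on the right of (29) can be absorbed. Therefore

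$$\limsup\frac{E(r,s)}{\sqrt s}\le(1+\eta)\Big(1+\frac{2\max a_0}R\Big)^2\Big(2\int\frac{dx}{a_0}+\frac{C\varepsilon_q}{\min a_0}\Big)+\frac{C(1+\varepsilon_q)}{\eta R}+\frac12\int x(1-x)a_0\,dx.$$

Let $q\to\infty$, $R\to\infty$ and $\eta\to0$, in this order. Then take $a_0=\min(K,2/\sqrt{x(1-x)})$ and let $K\to\infty$. The right side tends to $2\int_0^1\sqrt{x(1-x)}\,dx=\pi/4$. The matching lower bound is (26) with $t=0$.

For an asymptotically optimal sequence, the left side of (26) equals $\pi/4$. The coefficient of $t$ must then vanish for every $\chi$. Hence every subsequential limit $\bar\mu$ satisfies $\theta_*\,d\bar\mu=dx$, which proves the convergence. ∎

## 5 Illustration of the main results

**One damper.** Up to reflection, the configurations in (21) have $p=\frac12-\frac{1-\eta}{2s}$ with $\eta$ small. The optimal positions computed for long chains in [10, Tables 1 and 5] have the same form. The last column below uses $n=8000$.

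| $s$ | 20 | 50 | 100 |
|---|---|---|---|
| position $p$ from [10] | 0.479 | 0.491 | 0.4954 |
| $2s(\frac12-p)$ | 0.84 | 0.90 | 0.92 |

**Two dampers.** Each term in (13) has a mechanical meaning, and each carries one third of the optimal cost.

| waves | lifetime | cost |
|---|---|---|
| reflected by the middle damper and confined to one half | of order $v_2$ | $sv_2/2$ |
| with a near-node at the middle damper, reflected by the strong one | of order $v_1$ | $\frac s2\sqrt{v_1/v_2}$ |
| with near-nodes at both dampers | much longer than $v_1$ | $s\log s/(2\pi\sqrt{v_1v_2})$ |

**Two identical dampers.** Suppose that $v_1=v_2=v$. If $v\ge\sqrt L$, the first estimate in Step 1 of Section 3.3 gives $E_s(\mu)\ge cs\sqrt L$. If $v\le\sqrt L$, the proof of (12) gives the same bound. So two identical dampers miss the optimum by a factor of at least $c(\log s)^{1/6}$, wherever they are placed.

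## 6 Conclusion and outlook

For the homogeneous string, the least total average energy per mode grows like $\sqrt s$ with one damper and like $(\log s)^{1/3}$ with two. With three it stays bounded. Further dampers reduce it in proportion to $1/r$, until $r$ reaches the order $\sqrt s$. For one damper, for two, and for many more than $\sqrt s$, we have also found the leading constant and the limiting configuration. The two-damper law involves powers of $\log s$, so it should not be expected to be numerically accurate for small $s$.

**Conjectures and future work.**

**1.** We conjecture that $E(r,s)/s$ has a limit for each fixed $r\ge3$. Theorem 3 only shows that its limit points are of order $1/r$.

**2.** It would be useful to have the corresponding laws for inhomogeneous strings, for rods, and for a band $\omega_{i+1},\dots,\omega_{i+s}$ with $i>0$.

**3.** For the displacement criterion, [10] reports optimal positions near $0.382$ and $0.42$. These are close to the continued fractions $[0;2,1,1,1,\dots]=0.3819\ldots$ and $[0;2,2,1,1,1,\dots]=0.4198\ldots$. We conjecture that, for that criterion and large $s$, the continued fraction of the optimal position contains a long run of ones.
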